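\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{teo}{Theorem}
\newtheorem{propo}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}

\title{The number of stops of a car\\ in the slow-to-start traffic model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the slow-to-start model of C\'aceres, Ferrari and Pechersky, cars start at rest from a Poisson process of rate $\lambda$, travel at speed $0$ or $1$, and need an exponential time of mean $1$ for each start. We ask how many times a typical car stops. For $\lambda<1$ we compute the mean number of stops exactly, in terms of hypergeometric functions. As $\lambda\uparrow1$ it grows only like $\frac{3\sqrt3}{2\pi}\log\frac1{1-\lambda}$, and the fluctuations become Gaussian. The number of stops up to time $t$ is almost surely asymptotic to $\frac{3\sqrt3}{4\pi}\log t$ if $\lambda=1$, and to $2(1-1/\lambda)\sqrt{t/\pi}$ if $\lambda>1$. In both cases we prove a central limit theorem, with an explicit variance if $\lambda>1$. We also find the law of the lifetime of a traffic jam at every density.
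\end{abstract}

\section{Introduction}

Stop-and-go motion is one of the effects that stochastic traffic models were built to explain; see Nagel and Schreckenberg \cite{NS} and the review by Chowdhury, Santen and Schadschneider \cite{CSS}. In 2007 C\'aceres, Ferrari and Pechersky \cite{CFP} proposed a slow-to-start model in continuous space and time and related it to a $M/M/1$ queue. They proved that at density $\lambda<1$ each car stops finitely many times. In 2020 Ferrari and Rolla \cite{FR} represented the model by coalescing random walks. They showed that for $\lambda\ge1$ each car stops infinitely often, and they obtained the mean speed and the scaling limits of the jams. As far as we know, the number of stops has not been studied beyond this dichotomy. For the deterministic automaton 184 it was recently computed by Biham, Hertzberg Rabinovich and Katzav \cite{BHK}; in that model the stops of a car form a renewal process.

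We count the stops in the model of \cite{CFP}. The queue gives the total time lost by a car, whose mean is $1/(1-\lambda)$ for $\lambda<1$, but it does not say into how many stops this time is divided. We find that there are very few. Their mean number is an explicit function of $\lambda$ with a logarithmic singularity at $\lambda=1$. At $\lambda=0.99$, for instance, a car loses on average $100$ units of time in about $4.2$ stops. The number of stops up to time $t$ grows like $\log t$ for $\lambda=1$ and like $\sqrt t$ for $\lambda>1$. We identify both constants, and we prove central limit theorems in these two cases and in the limit $\lambda\uparrow1$. For $\lambda>1$ we evaluate the limiting variance. At the critical density we prove that it exists and bound it below, but we do not evaluate it.

The main tool is an exact formula for the probability that a jam survives up to time $t$. We express this event through three Poisson processes that do not meet, and apply the determinant formula of Karlin and McGregor \cite{KM}. The coalescing walks and dual paths on which this rests are a version of those of \cite{FR}. Two other works are close to ours. Glinyanaya and Fomichov \cite{GF} proved a central limit theorem for the number of clusters of coalescing Brownian motions, and our variance for $\lambda>1$ is derived from theirs. Monthus \cite{M} computed, to first order in $q-1$, the survival exponent of a Brownian particle among the domain walls of the $q$-state Potts model. This amounts to a mean number of encounters with coalescing Brownian motions, so the Brownian counterpart of our constant $3\sqrt3/4\pi$ is implicit in that work.

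Section \ref{S2} contains the definitions and the results. In Section \ref{S3} we construct the trajectories and the dual walks. In Section \ref{S4} we find the lifetime of a jam, and in Section \ref{S5} the mean number of stops. Section \ref{S6} gives a limit theorem for weakly dependent sums, which is applied to the critical case in Section \ref{S7} and to the supercritical case in Section \ref{S8}.

\section{Definition of model and main results}\label{S2}

Cars are labelled by $\Z$ and move on $\R$ towards the left. At time $0$ car $i$ is at rest at $y_i$. We view the system from a typical car: $y_0=0$, and the gaps $g_i:=y_i-y_{i-1}$ are iid exponential variables of rate $\lambda$. A moving car has speed $1$. It stops when it reaches the car ahead of it, and is blocked while the two share a position. A car that is at rest and not blocked starts at rate $1$. Hence car $i$ can stop only at the points $y_m$, $m\le i$.

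A \emph{stop} of a car is a position where it spends a positive time; the initial position counts as one. Let $\nu(t)$ be the number of stops of car $0$ begun by time $t$, and let $\nu:=\nu(\infty)$. Let $\nu_n$ be the number of its stops among $y_0,y_{-1},\dots,y_{-n}$. We write $\Rightarrow$ for convergence in law and put
\[
c:=\frac{3\sqrt3}{4\pi}.
\]

\begin{teo}\label{T1}
Let $\lambda<1$ and $\zeta:=27\lambda/(2+\lambda)^3$. Then
\begin{equation}\label{mean}
\E\nu=\frac4{(2+\lambda)^2}\,{}_2F_1\Big(\frac23,\frac43;2;\zeta\Big)
+\frac{4-\lambda}{6(2+\lambda)}\,{}_2F_1\Big(\frac13,\frac23;1;\zeta\Big)-\frac13 .
\end{equation}
In particular, as $\lambda\uparrow1$,
\begin{equation}\label{meanasy}
\E\nu=2c\log\frac9{1-\lambda}-\frac{2\sqrt3}\pi-\frac13+o(1).
\end{equation}
\end{teo}

\begin{teo}\label{T2}
Let $\lambda=1$. Then $\E\nu_n=c\log n+O(1)$, and $\Var\nu_n/\log n$ has a finite limit $\sigma^2\ge81/(256\pi)$. As $t\to\infty$,
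\[
\frac{\nu(t)}{\log t}\to c\quad\text{a.s.},\qquad
\frac{\nu(t)-c\log t}{\sqrt{\log t}}\Rightarrow\cN(0,\sigma^2).
\]
\end{teo}

\begin{teo}\label{T3}
For $\lambda<1$ let $\ell:=\log\frac1{1-\lambda}$. As $\lambda\uparrow1$, $(\nu-2c\ell)/\sqrt{2\ell}\Rightarrow\cN(0,\sigma^2)$, with $\sigma^2$ as in Theorem \ref{T2}.
\end{teo}

\begin{teo}\label{T4}
Let $\lambda>1$ and $\mu(t):=2(1-1/\lambda)\sqrt{t/\pi}$. As $t\to\infty$,
\[
\frac{\nu(t)}{\mu(t)}\to1\quad\text{a.s.},\qquad
\frac{\nu(t)-\mu(t)}{\sqrt{\mu(t)}}\Rightarrow\cN(0,3-2\sqrt2).
\]
\end{teo}

The cars at rest at a given point form a \emph{jam}. Let $T$ be the lifetime of the jam at the origin, that is, the first time there is no car there. Let $Y_t$ be the number of $y_i$ in $(0,t]$. For $j\in\Z$ put
\[
\phi_j:=e^{-t}\frac{t^j}{j!}\quad(\phi_j:=0\text{ if }j<0),\qquad
G_j:=\sum_{i\ge j}\phi_i,\qquad \br_j:=(\phi_j,\phi_{j+1},G_{j+2}).
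\]

\begin{propo}\label{P5}
For all $\lambda>0$, $t>0$ and $n\ge0$,
\begin{equation}\label{det}
\P(T>t,\,Y_t=n)=\lambda^ne^{(1-\lambda)t}\sum_{j<n}\det(\br_n,\br_j,\br_{j-1}).
\end{equation}
If $\lambda=1$ then, as $t\to\infty$,
\begin{equation}\label{tail}
\P(T>t)=\frac ct+O(t^{-3/2}),\qquad \E[Y_t-t;\,T>t]\sim\frac9{16\sqrt{\pi t}}.
\end{equation}
\end{propo}

Below, $\|\cdot\|_p$ is the $L^p$ norm, and $C$ is a constant that may depend on $\lambda$, $p$ and other fixed parameters. Exponential variables have mean $1$ unless stated otherwise.

\section{Construction of trajectories and dual walks}\label{S3}

Let $(P_i;\,i\in\Z)$ be independent Poisson processes of rate $1$ on $\R$, independent of $(y_i)$. Almost surely all these sets are disjoint. Let $\Phi_i(x)$ be the first point of $P_i$ in $(x,\infty)$, and define
\begin{equation}\label{X}
X_m(m-1):=y_{m-1},\qquad X_m(i):=\Phi_i\big(X_m(i-1)\vee y_i\big),\quad i\ge m.
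\end{equation}
By induction $X_m(i)\ge X_{m+1}(i)$ for $i\ge m$. We let car $i$ arrive at $y_m$ at time $X_{m+1}(i)-y_m$ and leave it at time $X_m(i)-y_m$.

To see that this is the traffic model, fix the initial positions and the processes $P_j$, $j<i$, and take $m=i,i-1,\dots$ in turn. The first delay $X_i(i)-y_i$ is exponential. Let $m<i$. If $X_m(i-1)<X_{m+1}(i)$, car $i-1$ has left $y_m$ before car $i$ arrives, and \eqref{X} gives $X_m(i)=X_{m+1}(i)$: car $i$ does not stop. Otherwise car $i$ leaves $X_m(i)-X_m(i-1)$ units of time after car $i-1$. This delay is read from the part of $P_i$ to the right of $X_{m+1}(i)$, which has not been used, so it is a new independent exponential variable.

For fixed $m$, the differences $X_m(i)-(X_m(i-1)\vee y_i)$ are iid exponential variables, independent of $(y_i)$. Thus $X_m(i)$ is the exit time of customer $i$ from a $M/M/1$ queue with arrivals $y_m,y_{m+1},\dots$, which is the relation found in \cite{CFP}. Put
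\[
D_n:=X_{-n}(0),\quad n\ge-1 .
\]
Then $D_{-1}=0$, and car $0$ waits for a time $D_n-D_{n-1}$ at $y_{-n}$. Solving the queue recursion, $D_n$ has the law of $\max_{0\le j\le n}(e_0+\dots+e_j+y_{-j})$, where the $e_j$ are independent exponential variables. For $\lambda\ge1$ and $a:=1-1/\lambda$, Doob's inequality therefore gives
\begin{equation}\label{Dp}
\|D_n-an\|_p\le C\sqrt n,\qquad n\ge1,\ p<\infty .
\end{equation}
Let $y_{-n(t)}$ be the last initial position reached by car $0$ by time $t$, so that $\nu(t)=\nu_{n(t)}$. The car leaves $y_{-n}$ at time $D_n-y_{-n}$. By the Borel--Cantelli lemma, for $\lambda\ge1$,
\begin{equation}\label{as}
D_n=an+O(n^{3/5}),\qquad n(t)=t+O(t^{3/5})\qquad\text{a.s.}
\end{equation}

\paragraph{Dual walks}
For $i\in\Z$ and $z\in\R$ put $\tau^{i,z}_{i+1}:=z$, and for $m\le i$ let $\tau^{i,z}_m$ be the last point of $P_m$ in $(-\infty,\tau^{i,z}_{m+1}]$. We have $\Phi_i(x)\le z$ if and only if $x<\tau^{i,z}_i$. Iterating,
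\begin{equation}\label{dual}
X_m(i)\le z\iff \tau^{i,z}_j>y_j\ \text{ for all }m\le j\le i .
\end{equation}
Write $W_k(z):=\tau^{0,z}_{-k}$ for $k\ge0$. As $k$ increases, $W_k(z)$ makes exponential steps to the left. Walks with different starting points make independent steps, except that a walk whose step would pass the current position of its left neighbour merges with that neighbour instead. By \eqref{dual}, for $z>0$,
\begin{equation}\label{kappa}
\kappa(z):=\min\{k\ge0:\,W_k(z)\le y_{-k}\}=\min\{k\ge0:\,D_k>z\}.
\end{equation}
The function $z\mapsto W_k(z)$ is a nondecreasing right continuous step function. Call $\Xi_k$ the set of its jumps. The sets $P_0=\Xi_0\supset\Xi_1\supset\cdots$ are stationary point processes.

\begin{lem}\label{L6}
If car $0$ stops at $y_{-k}$, then $\Xi_k\cap(D_{k-1},D_k]=\{D_k\}$.
\end{lem}

\begin{proof}
Let $D_{k-1}<z\le D_k$. By \eqref{kappa}, $W_k(z-)\le y_{-k}$, while $W_j(z)\ge W_j(z-)>y_{-j}$ for $j<k$. So by \eqref{dual}, $z=D_k$ if and only if $W_k(z)>y_{-k}$. This inequality implies $z\in\Xi_k$. Conversely, let $z\in\Xi_k$. If $k=0$ then $W_0(z)=z>y_0$. If $k\ge1$, the two walks do not merge at step $k$, so $W_k(z)>W_{k-1}(z-)>y_{-k+1}>y_{-k}$.
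\end{proof}

The next lemma is a negative correlation bound of a kind familiar for coalescing walks; see for example \cite{MRTZ}.

\begin{lem}\label{L7}
The intensity of $\Xi_k$ is $\rho_k:=\binom{2k}k4^{-k}=(\pi k)^{-1/2}(1+O(1/k))$. For an interval $J$ of length $|J|$, the $p$th factorial moment of $\#(\Xi_k\cap J)$ is at most $(\rho_k|J|)^p$.
\end{lem}

\begin{proof}
Given $z\in P_0$, we have $W_0(z)=z$, and $z-W_0(z-)$ is exponential. The two walks are distinct at step $k$ with probability $\P(e_1+\dots+e_j<e_1'+\dots+e_j',\ 1\le j\le k)$, where all the variables are independent exponentials. By Sparre Andersen's theorem on symmetric walks with continuous steps, this equals $\rho_k$.

Let $f_k(d):=\P(W_k(0)<W_k(d))$ and $f_{-1}(d):=\one\{d>0\}$. These functions are nondecreasing and vanish at $0$, and $f_k(d)\le\rho_kd$ for $k\ge0$. We claim that for $x_1\le x_1'\le x_2\le\dots\le x_p'$,
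\begin{equation}\label{neg}
\P\big(W_k(x_j)<W_k(x_j')\text{ for all }j\big)\le\prod_jf_k(x_j'-x_j).
\end{equation}
Conditioning on $P_0$ and using induction on $k$, it suffices to prove $\E\prod_jF_j\le\prod_j\E F_j$ for $F_j:=f_{k-1}(W_0(x_j')-W_0(x_j))$. Let $e:=x_{p-1}'-W_0(x_{p-1}')$ and $H:=F_1\cdots F_{p-1}$. Condition on the points of $P_0$ to the right of $x_{p-1}'$, which are independent of $(e,H)$. Then $F_p$ is a nondecreasing function of $e$. On the other hand $\E[H\mid e]$ is nonincreasing. Indeed, as long as $e<x_{p-1}'-x_{p-1}$, the value of $e$ only fixes $W_0(x'_{p-1})=x'_{p-1}-e$ and does not affect the points to the left of $x_{p-1}$; for larger $e$ we have $H=0$. Hence $\E[HF_p]\le\E H\,\E F_p$, and \eqref{neg} follows by iteration.

Now cut $J$ into equal parts, sum \eqref{neg} over $p$-tuples of distinct parts, and let the mesh tend to $0$ using Fatou's lemma.
\end{proof}

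\section{Lifetime of a traffic jam}\label{S4}

\begin{proof}[Proof of Proposition \ref{P5}]
We have $T>t$ if and only if some car $i\ge0$ is at the head of the jam at time $t$. This $i$ is unique, and it is characterized by $X_1(i)\le t<X_0(i)$ and $X_0(i-1)\le t$. Write $\tau_m:=\tau_m^{i,t}$ and $\tau_m':=\tau_m^{i-1,t}\ge\tau_m$. By \eqref{dual}, the first condition says that $\tau_m>y_m$ for $1\le m\le i$ and $\tau_0\le0$. The second is void for $i=0$. For $i\ge1$, given the first, it says that $\tau_0'>0$, which is equivalent to $\tau_0'\ne\tau_0$. So car $i$ is at the head exactly when
\begin{equation}\label{head}
\tau_0\le0\qquad\text{and}\qquad y_m<\tau_m<\tau'_{m-1}\quad\text{for }1\le m\le i .
\end{equation}
If $Y_t=n$, this forces $k:=n+1-i\ge1$. For $0\le s\le t$ define
\begin{gather*}
U_s:=Y_t-Y_{t-s},\qquad V_s:=k+\#\{m\le i:\,\tau_m>t-s\},\\
V_s':=k+1+\#\{m\le i-1:\,\tau_m'>t-s\}.
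\end{gather*}
When $V$ or $V'$ is in state $x$, it jumps at the next point of $P_{n+1-x}$, read backwards. Until they meet, $V$ and $V'$ are therefore independent Poisson processes of rate $1$. The process $U$ is independent of them and has rate $\lambda$. The event that \eqref{head} holds and $Y_t=n$ is
\[
U_t=n,\qquad V_t=n+1,\qquad U_s<V_s<V_s'\quad\text{for all }s\le t .
\]
Changing the rate of $U$ to $1$ produces the factor $\lambda^ne^{(1-\lambda)t}$. By \cite{KM}, three independent Poisson processes of rate $1$ go from $x_1<x_2<x_3$ to $z_1<z_2<z_3$ in time $t$ without meeting with probability $\det[\phi_{z_\beta-x_\alpha}]$. Hence
\begin{equation}\label{km}
\P(T>t,\,Y_t=n)=\lambda^ne^{(1-\lambda)t}\sum_{k,l\ge1}\det[\phi_{z_\beta-x_\alpha}],
\end{equation}
where $x=(0,k,k+1)$ and $z=(n,n+1,n+1+l)$; the terms with $k>n+1$ vanish. Summing over $l$ and putting $j=n-k$ gives \eqref{det}.

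Now let $\lambda=1$. Let $\varphi$ be the standard normal density, $\Psi(x):=\int_x^\infty\varphi$ and $\Delta\phi_j:=\phi_{j+1}-\phi_j$. With $u=(j-t)/\sqrt t$, the local limit theorem for the Poisson law gives, uniformly in $j$,
\[
t^{(d+1)/2}\Delta^d\phi_j=\varphi^{(d)}(u)+O\big(t^{-1/2}(1+|u|)^{-10}\big),\qquad d=0,1,2,
\]
and $G_j=\Psi(u)+O(t^{-1/2}(1+|u|)^{-9})$. In the matrix with rows $\br_n,\br_j,\br_{j-1}$, subtract the first column from the second and the second row from the third. With $v=(n-t)/\sqrt t$, we find that $t^2\det(\br_n,\br_j,\br_{j-1})$ equals
\[
M(u,v):=\det\begin{pmatrix}\varphi(v)&\varphi'(v)&\Psi(v)\\ \varphi(u)&\varphi'(u)&\Psi(u)\\ -\varphi'(u)&-\varphi''(u)&\varphi(u)\end{pmatrix}
\]
up to an error $O(t^{-1/2}(1+|u|)^{-9}(1+v^+)^{-9})$. This bound is integrable on $\{u<v\}$, also after multiplication by $|v|$. Comparing Riemann sums with integrals,
\[
t\,\P(T>t)=\iint_{u<v}M+O(t^{-1/2}),\qquad \sqrt t\,\E[Y_t-t;\,T>t]\to\iint_{u<v}vM .
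\]
Expansion along the first row gives, with all functions on the right evaluated at $u$,
\begin{align*}
\int_u^\infty M\,dv&=3\Psi\varphi\varphi'+\Psi^2\varphi''+2\varphi^3,\\
\int_u^\infty vM\,dv&=\Psi^2\varphi'+\tfrac12(1-u^2)\Psi\varphi^2+\tfrac12u\varphi^3 .
\end{align*}
Integrating by parts, $\int\Psi^2\varphi''=2\int\Psi\varphi\varphi'=\int\varphi^3=1/(2\pi\sqrt3)$. So the first line has integral $\frac92\int\varphi^3=c$. In the second line $\int\Psi^2\varphi'=2\int\Psi\varphi^2$, and $\Psi$ may be replaced by $\frac12$ when it multiplies an even function. Its integral is $(1+\frac18)\int\varphi^2=9/(16\sqrt\pi)$.
\end{proof}

\paragraph{Cars in a jam}
Let $K$ be the number of cars that stop at the origin. By \eqref{X}, once $X_0(i)=X_1(i)$ the equality persists, so these are the cars $0,\dots,K-1$. Shifting the labels,
\begin{equation}\label{q}
q_n:=\P(\text{car $0$ stops at }y_{-n})=\P(K>n).
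\end{equation}
As in \cite{CFP}, we may prescribe in advance the delay $\xi_i$ that car $i$ uses at the origin if it stops there. The $\xi_i$ are iid exponential variables, independent of $(y_i)$ and of the service times $\eta_i:=X_1(i)-(X_1(i-1)\vee y_i)$. Then
\begin{equation}\label{K}
\{K>n\}=\{X_1(i)<\xi_0+\dots+\xi_{i-1},\ 1\le i\le n\},\qquad T=\xi_0+\dots+\xi_{K-1}.
\end{equation}
Since $\{K>n\}$ is independent of $\xi_n$,
\begin{equation}\label{wald}
\E\nu=\sum_{n\ge0}q_n=\E T .
\end{equation}

\begin{lem}\label{L8}
If $\lambda=1$, then $q_n=c/n+O(n^{-7/5})$ and $\E[n-y_n;\,K>n]\sim9/(16\sqrt{\pi n})$.
\end{lem}

\begin{proof}
Let $h=n^{3/5}$. By \eqref{K}, $\{T>n+h\}\subset\{K>n\}\subset\{T>n-h\}$ outside an event whose probability decays faster than any power of $n$. By \eqref{tail}, the symmetric difference of $\{K>n\}$ and $\{T>n\}$ has probability $O(n^{-7/5})$. This gives the first claim.

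The difference $(Y_n-n)-(n-y_n)$ is the increment of $Y_s-s$ between $s=y_n$ and $s=n$. Splitting according to whether $|y_n-n|\le h$, we see that it is $O(n^{3/10})$ in every $L^p$. H\"older's inequality with $p=10$ gives
\[
\big|\E[n-y_n;\,K>n]-\E[Y_n-n;\,T>n]\big|\le Cn^{3/10-9/10}+Cn^{1/2-63/50}=o(n^{-1/2}).\qedhere
\]
\end{proof}

\section{Mean number of stops}\label{S5}

\begin{proof}[Proof of Theorem \ref{T1}]
Since $2\sqrt\lambda<1+\lambda$, we can fix $R\in(1,1/\lambda)$ with $R+2\sqrt{\lambda/R}<2+\lambda$. The number $\phi_j$ is the average of $e^{t(u-1)}u^{-j}$ over any circle centred at $0$. Use this in the three columns of \eqref{km}, with variables $u,v,w$ on the circles $|u|=|v|=\sqrt{\lambda/R}$ and $|w|=R$. Then $\P(T>t,\,Y_t=n)$ is the average of
\[
e^{t(u+v+w-2-\lambda)}\Big(\frac\lambda{uvw}\Big)^n\sum_{k,l\ge1}\frac{(vw)^k(w-v)+(uw)^k(u-w)+(uv)^k(v-u)}{v\,w^{1+l}} .
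\]
The geometric series converge uniformly. For $n<0$ the average is $0$, because the first column in \eqref{km} vanishes. The sum over $n\in\Z$ is a Fourier series in $v$, and its effect is to set $v=\lambda/(uw)$. Integrating over $t$ and using \eqref{wald},
\begin{equation}\label{double}
\E\nu=\oint\frac{dw}{2\pi\ii\,w(w-1)}\oint\frac{du}{2\pi\ii}\,\frac{\Omega}{2+\lambda-u-v-w},\qquad v=\frac\lambda{uw},
\end{equation}
where
\[
\Omega:=\frac{w-v}{u-\lambda}+\frac{u-w}{v-\lambda}+\frac{v-u}{w-\lambda}=\frac{(v-u)(w-u)(w-v)}{(u-\lambda)(v-\lambda)(w-\lambda)}.
\]
(This is an orbit sum, in the sense of the theory of walks in a quadrant \cite{BM}.)

\emph{The inner integral.} Put $S:=2+\lambda-w$ and $Q:=S\sqrt{1-4\lambda/(wS^2)}$, with the principal square root; note that $|wS^2|>4\lambda$. As a function of $u$, the denominator in \eqref{double} vanishes at $u_\pm=(S\pm Q)/2$, and only $u_-$ lies inside the circle. The integrand is regular at $u=0$. The pole $v=\lambda$, that is $u=1/w$, lies outside. The pole $u=\lambda$ lies inside and has residue $-(w+1)/(w-1)$. Its contribution to \eqref{double} is $0$, as one sees by letting the $w$-contour expand to infinity. For the pole $u_-$ we have $v=u_+$ and
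\[
(w-u_-)(w-u_+)=\frac{(w-1)(2w^2-\lambda w-\lambda)}w,\qquad (u_--\lambda)(u_+-\lambda)=\frac{\lambda(w-1)^2}w .
\]
In particular $u_-\ne\lambda$. The residue is $u_-\Omega/Q$, and so
\[
\lambda\,\E\nu=\oint\frac{dw}{2\pi\ii}\,\frac{S-Q}2\Big[\frac2{(w-1)^2}+\frac\lambda{w(w-1)(w-\lambda)}\Big].
\]

\emph{The outer integral.} The part containing $S$ is rational, with all its poles inside the contour, and its integral is $-1$. For the other part write
\[
I[h]:=\oint_{|w|=R}\frac{h(w)}{wQ}\,\frac{dw}{2\pi\ii}.
\]
Integration by parts replaces $Q/(w-1)^2$ by $Q'/(w-1)$. Using
\[
wQ^2=(w-\lambda)\big(w^2-(4+\lambda)w+4\big),\qquad QQ'=-S+2\lambda/w^2,
\]
we obtain
\begin{equation}\label{red}
\lambda\,\E\nu=-1-\frac12I\Big[2w-2-\lambda-\frac{8\lambda}w-\frac{(1-\lambda)(2-\lambda)}{w-1}\Big].
\end{equation}
To remove the last term, note that $(u_+-1)(u_--1)=(w-1)(w-\lambda)/w$, and that
\[
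\frac d{dw}\log\frac{u_+-1}{u_--1}=\frac{Q+(\lambda-w)Q'}{2(u_+-1)(u_--1)}=\frac1{wQ}\Big[\frac{1-\lambda}{w-1}-(w-1)\Big].
\]
On $|w|=R$ the product $(u_+-1)(u_--1)$ has winding number $1$. The factor $u_--1$ has winding number $0$, since $|u_-|<1$. So the quotient has winding number $1$, which means that $I[\frac{1-\lambda}{w-1}]=1+I[w-1]$. Now \eqref{red} becomes
\begin{equation}\label{three}
\E\nu=4I[1/w]+I[1]-\tfrac12I[w]-\tfrac12 .
\end{equation}
Expanding $1/Q=\sum_n\binom{2n}n(\lambda/w)^nS^{-2n-1}$ in powers of $w$,
\[
I[w^{-k}]=\sum_{n\ge\max(0,-k)}\frac{(3n+k)!}{n!\,n!\,(n+k)!}\,\frac{\lambda^n}{(2+\lambda)^{3n+k+1}} .
\]
With $A:={}_2F_1(\frac13,\frac23;1;\zeta)$ and $B:={}_2F_1(\frac23,\frac43;2;\zeta)$, this says that $I[1/w]=B/(2+\lambda)^2$, $I[1]=A/(2+\lambda)$ and $I[w]=(A-1)/3$. Substitution in \eqref{three} proves \eqref{mean}.

Finally, $1-\zeta=(1-\lambda)^2(8+\lambda)/(2+\lambda)^3$. The classical expansion of ${}_2F_1(\alpha,\beta;\alpha+\beta;\zeta)$ at $\zeta=1$ \cite[15.3.10]{AS} gives
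\[
A=\frac{\sqrt3}{2\pi}\log\frac{27}{1-\zeta}+o(1),\qquad B=\frac{3\sqrt3}{2\pi}\Big(\log\frac{27}{1-\zeta}-3\Big)+o(1),
\]
and \eqref{meanasy} follows.
\end{proof}

\section{Sums of weakly dependent blocks}\label{S6}

For $\lambda\ge1$ we shall divide the stops into blocks, each containing a bounded number of them on average, and apply the following lemma.

\begin{lem}\label{L9}
Let $(N_k;\,k\ge1)$ be nonnegative random variables, bounded in $L^3$, and let $\Sigma_L:=N_1+\dots+N_L$. Assume that $\E\Sigma_L/L\to\theta$, and that
\begin{enumerate}
\item[(i)] for each integer $r\ge1$ there is a $Cr$-dependent sequence $(N_k^r;\,k\ge1)$ such that $\sup_k\|N_k-N_k^r\|_3\le Cr^{-10}$;
\item[(ii)] for each $b\ge1$, $\Var(N_k+\dots+N_{k+b-1})$ has a limit $v_b$ as $k\to\infty$.
\end{enumerate}
Then $v_b/b$ and $\Var\Sigma_L/L$ converge to the same finite limit $s^2$, and $\Sigma_L/L\to\theta$ a.s. If $s^2>0$, then $(\Sigma_L-\E\Sigma_L)/\sqrt L\Rightarrow\cN(0,s^2)$.
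\end{lem}

\begin{proof}
By (i), $\Cov(N_k,N_{k+d})=O(d^{-10})$ uniformly in $k$. This covariance is a linear combination of at most four of the variances in (ii), so it has a limit $\gamma_d$ as $k\to\infty$. Both $v_b/b$ and $\Var\Sigma_L/L$ then tend to $\gamma_0+2\sum_{d\ge1}\gamma_d$. Chebyshev's inequality gives the almost sure convergence along squares $L$, and monotonicity extends it to all $L$.

Take $r=\lceil L^{1/10}\rceil$. Replacing $N_k$ by $N_k^r$ changes $\Sigma_L$ by $O(1)$ in $L^3$. By Chen and Shao \cite[Theorem 2.6]{CS}, if a sum of centred $m$-dependent variables $Z_k$ has variance $1$, its Kolmogorov distance to $\cN(0,1)$ is at most $75(10m+1)^2\sum_k\E|Z_k|^3$. Here this bound is $O(r^2L^{-1/2})$, which tends to $0$.
\end{proof}

\section{Critical traffic}\label{S7}

\begin{proof}[Proof of Theorem \ref{T2}]
The estimate of $\E\nu_n$ follows from \eqref{q} and Lemma \ref{L8}. We apply Lemma \ref{L9} to $N_k:=\nu_{2^{k+1}}-\nu_{2^k}$, with $\theta=c\log2$.

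\emph{Moments.} By Lemma \ref{L6},
\[
\nu_{4n}-\nu_n\le\sum_{i\ge0}\#\big(\Xi_n\cap(i\sqrt n,(i+1)\sqrt n]\big)\,\one\{D_{4n}>i\sqrt n\}.
\]
Lemma \ref{L7}, \eqref{Dp} and the Cauchy--Schwarz inequality give
\begin{equation}\label{mom}
\sup_n\|\nu_{4n}-\nu_n\|_p<\infty\qquad\text{for every }p<\infty .
\end{equation}

\emph{Condition (i).} For $r>k$ put $N_k^r:=N_k$. For $r\le k$ put $h:=2^{k-r}$, and let $N_k^r$ be the number of stops of car $-h$ among the points $y_{-j}$, $2^k<j\le2^{k+1}$. The pairs $(g_i,P_i-y_i)$ are iid, and this $N_k^r$ depends only on those with $2^{k-r}\le-i\le2^{k+1}$. So the sequence is $(r+1)$-dependent. If car $0$ stops at one of these points, so does car $-h$. Hence $N_k^r\ge N_k$, and
\[
\E(N_k^r-N_k)=\sum_{2^k<j\le2^{k+1}}(q_{j-h}-q_j)\le h\,q_{2^{k-1}}\le C2^{-r}.
\]
Also $N_k^r$ has the law of $\nu_{2^{k+1}-h}-\nu_{2^k-h}$, which is bounded in $L^5$ by \eqref{mom}. By interpolation, $\|N_k^r-N_k\|_3\le C2^{-r/6}$.

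\emph{Condition (ii).} By \eqref{mom} it suffices to show that $\nu_{\beta n}-\nu_n$ converges in law for each integer $\beta\ge2$. Let $1/\varepsilon$ be an integer. Let $N(n,\varepsilon)$ be the number of distinct values in $(n,\beta n]$ taken by $\kappa$ on the grid $\{i\varepsilon\sqrt n:\,1\le i\le\varepsilon^{-2}\}$. By \eqref{kappa}, $\kappa(z)=j$ if and only if $D_{j-1}\le z<D_j$. Thus $N(n,\varepsilon)=\nu_{\beta n}-\nu_n$, unless $D_{\beta n}>\sqrt n/\varepsilon$ or $0<D_j-D_{j-1}<\varepsilon\sqrt n$ for some $j\in(n,\beta n]$. The first exception has probability $O(\varepsilon^2)$ by \eqref{Dp}.

To bound the second, we show that a short stop is often followed by the end of the jam. Shift the labels and consider $E_j:=\{0<X_0(j)-X_1(j)<\varepsilon\sqrt n\}\subset\{K>j\}$. Let $h:=\lceil\varepsilon^2n\rceil$. If $K>j+h$, then
\[
X_1(j)+\sum_{i=j+1}^{j+h}\eta_i\le X_1(j+h)<X_0(j+h)=X_0(j)+\sum_{i=j+1}^{j+h}\xi_i .
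\]
On $E_j$ this is impossible if $\sum_{i=j+1}^{j+h}(\eta_i-\xi_i)\ge\sqrt h$. The latter event is independent of $E_j$, and its probability is bounded below uniformly in $h$. Hence $\P(E_j)\le C(q_j-q_{j+h})$, and the sum over $j>n$ is at most $Chq_n$. We have proved that
\begin{equation}\label{grid}
\limsup_{n\to\infty}\P\big(N(n,\varepsilon)\ne\nu_{\beta n}-\nu_n\big)\le C\varepsilon^2 .
\end{equation}

For fixed $\varepsilon$, the variable $N(n,\varepsilon)$ involves a fixed number of dual walks and the independent walk $(y_{-k})$. Construct the dual walks from independent walks by the merging rule, and apply Donsker's theorem to all of them. Two independent Brownian motions cross as soon as they meet. So the merging times and the times $\kappa(z)$, divided by $n$, converge jointly to the corresponding times for coalescing Brownian motions started from the points $i\varepsilon$ and an independent Brownian motion $B$ started from $0$. Almost surely, three distinct Brownian motions never meet at once, and no meeting takes place at time $1$ or $\beta$. Two of the coalescing paths therefore either merge strictly before they reach $B$, or reach $B$ at different times. It follows that $N(n,\varepsilon)$ converges in law. By \eqref{grid}, the laws of the integer valued variables $\nu_{\beta n}-\nu_n$ form a Cauchy sequence in total variation. This proves (ii).

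Lemma \ref{L9} and \eqref{mom} now give $\Var\nu_n/\log n\to\sigma^2:=s^2/\log2$.

\emph{Lower bound on the variance.} We correlate $\nu_n$ with a weighted sum of the gaps,
\[
Z_n:=\sum_{i=0}^{n-1}\frac{1-g_{-i}}{\sqrt{i+1}},\qquad \Var Z_n\sim\log n .
\]
With the $\eta_i$ and $\xi_i$ fixed, increasing a gap can only increase the times $X_1(i)$. By \eqref{K}, $\P(K>j\mid(y_i))$ is thus a nonincreasing function of $g_1,\dots,g_j$, and it depends on no other gap. So the covariances of $\one\{K>j\}$ with $1-g_1,\dots,1-g_j$ are nonnegative, and their sum is $\E[j-y_j;\,K>j]$. After shifting the labels by $j$, each of these gaps has weight at least $j^{-1/2}$ in $Z_n$. By Lemma \ref{L8},
\[
\Cov(\nu_n,Z_n)\ge\sum_{j=1}^n\frac{\E[j-y_j;\,K>j]}{\sqrt j}\sim\frac9{16\sqrt\pi}\log n .
\]
The Cauchy--Schwarz inequality gives $\sigma^2\ge81/(256\pi)$.

Lemma \ref{L9} and \eqref{mom} now yield the law of large numbers and the central limit theorem for $\nu_n$. By \eqref{as}, $\nu_{\lfloor t/2\rfloor}\le\nu(t)\le\nu_{4\lfloor t/2\rfloor}$ for all large $t$. Together with \eqref{mom}, this transfers both results to $\nu(t)$.
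\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $n:=\lfloor(1-\lambda)^{-2}\ell^{-4}\rfloor$, so that $\log n=2\ell+O(\log\ell)$. The law of $\nu_n$ depends on $\lambda$ only through $n$ gaps. The relative entropy of their laws at densities $1$ and $\lambda$ is $O(n(1-\lambda)^2)=O(\ell^{-4})$. By Pinsker's inequality, $\nu_n$ can be coupled with its critical version $\nu_n^*$ so that they differ with probability $O(\ell^{-2})$. By Theorem \ref{T2}, $(\nu_n-2c\ell)/\sqrt{2\ell}\Rightarrow\cN(0,\sigma^2)$. Moreover $\|\nu_n^*\|_2=O(\ell)$, so
\[
\E\nu_n\ge\E\nu_n^*-\|\nu_n^*\|_2\,\P(\nu_n\ne\nu_n^*)^{1/2}=c\log n-O(1).
\]
By \eqref{meanasy}, the nonnegative variable $\nu-\nu_n$ has mean $O(\log\ell)$, which is negligible on the scale $\sqrt\ell$.
\end{proof}

\section{Supercritical traffic}\label{S8}

For $\lambda>1$ the fluctuations of the initial positions turn out not to matter, and the stops can be counted with the dual walks alone.

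\begin{proof}[Proof of Theorem \ref{T4}]
Recall that $a=1-1/\lambda>0$. Put
\[
J_k:=(ak^2,a(k+1)^2],\qquad N_k:=\#(\Xi_{k^2}\cap J_k).
\]
By Lemma \ref{L7}, the $N_k$ are bounded in every $L^p$, and $\E\Sigma_L=2aL/\sqrt\pi+O(\log L)$.

\emph{Reduction to $\Sigma_L$.} We claim that
\begin{equation}\label{sup}
\nu(t)=\Sigma_{\lfloor\sqrt t\rfloor}+o(t^{1/4})\qquad\text{a.s.}
\end{equation}
Let $\mathcal D:=\{D_n:\,n\ge0\}$, so that $\nu(t)=\#(\mathcal D\cap(0,D_{n(t)}])$. By Lemma \ref{L6}, a point $z\in(D_{n-1},D_n]$ belongs to $\mathcal D$ if and only if it belongs to $\Xi_n$. If $z\in J_k$, then $n=k^2+O(k^{6/5})$ by \eqref{as}. Put $h:=\lfloor k^{5/4}\rfloor$. For all large $k$, the number $\#(\mathcal D\cap J_k)$ differs from $N_k$ by at most
\[
\delta_k:=\#\big((\Xi_{k^2-h}\setminus\Xi_{k^2+h})\cap J_k\big).
\]
By Lemma \ref{L7}, $\E\delta_k=O(k^{-3/4})$. So $\sum_k\delta_k/\sqrt k<\infty$ a.s., and $\sum_{k\le L}\delta_k=o(\sqrt L)$ by Kronecker's lemma. By \eqref{as} again, $D_{n(t)}$ lies in an interval $J_k$ with $k=\sqrt t+O(t^{1/10})$. The moment bounds imply that $N_k\le k^{1/10}$ for all large $k$, and \eqref{sup} follows.

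\emph{Condition (i).} Let $N_k^r:=N_k$ if
\[
W_j(ak^2)\ge ak^2-j-rk\quad\text{and}\quad W_j(a(k+1)^2)\le a(k+1)^2-j+rk,\qquad 0\le j\le k^2,
\]
and let $N_k^r:=0$ otherwise. By Doob's inequality, the second case has probability $O(r^{-p})$ for every $p$, uniformly in $k$. This gives the required bound on $\|N_k-N_k^r\|_3$. The variable $N_k^r$ is determined by the points of $P_{-j}+j$, $0\le j\le k^2$, in the interval $[ak^2-rk,\,a(k+1)^2+rk+1]$. The intervals of $k$ and $k'$ are disjoint if $|k-k'|>1+r/a$. So the sequence is $Cr$-dependent.

\emph{Condition (ii).} Fix $b$ and let $J:=(ak^2,a(k+b)^2]$, so that $|J|\sim2abk$. The sum $N_k+\dots+N_{k+b-1}$ differs from $\#(\Xi_{k^2}\cap J)$ with probability at most $(\rho_{k^2}-\rho_{(k+b)^2})|J|=O(1/k)$. Cut $J$ into $m$ equal parts. By Lemma \ref{L7} with $p=2$, with probability $1-O(1/m)$ no part contains two points of $\Xi_{k^2}$. In that case $\#(\Xi_{k^2}\cap J)+1$ is the number of distinct values of $W_{k^2}$ at the $m+1$ endpoints. Apply Donsker's theorem as in Section \ref{S7}, and then let $m\to\infty$. We get
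\[
N_k+\dots+N_{k+b-1}\Rightarrow\mathcal A(2ab)-1,
\]
where $\mathcal A(x)$ is the number of distinct positions at time $1$ of coalescing standard Brownian motions started from all points of $[0,x]$. By the moment bounds, (ii) holds with $v_b=\Var\mathcal A(2ab)$.

Glinyanaya and Fomichov \cite[Corollary 5]{GF} proved that $\Var\mathcal A(x)\sim(3-2\sqrt2)\,x/\sqrt\pi$ as $x\to\infty$. Therefore $s^2=(3-2\sqrt2)\,2a/\sqrt\pi$. The theorem follows from Lemma \ref{L9} and \eqref{sup}.
\end{proof}

\section{Final remarks}

The fluctuations have different sources in the two regimes with infinitely many stops. For $\lambda>1$, \eqref{sup} shows that to leading order they come from the processes $P_i$ alone. For $\lambda=1$, the correlation between $\nu_n$ and the statistic $Z_n$ of the initial positions stays bounded away from zero.

The value of $\sigma^2$ remains open. More generally, at $\lambda=1$ we expect $\E x^{\nu_n}$ to decay like a power of $n$ for $0<x<1$. Formula \eqref{kappa} suggests that the exponent for $x=1/2$ is the survival exponent of the leftmost particle in a half-line of annihilating random walks, estimated at about $0.225$ by Frachebourg, Krapivsky and Redner \cite{FKR}. We have not proved this.

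Formulas \eqref{mean} and \eqref{det} rely on the exponential laws of the gaps and of the delays. For other laws with finite variance we expect the logarithmic growth at the critical density to persist, with a constant that depends on the ratio of the two variances.

\end{document}
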